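\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Convergence and Chaos in the Multi-Commodity Physarum Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-commodity Physarum dynamics models how a slime mold builds a network between many food sources. The capacity of an edge $e$ follows $\dot x_e = d_e(\Phi_e(x) - x_e)$, where $d_e>0$ is the reactivity of the edge and $\Phi_e$ combines the electrical flows of the commodities on $e$. A Lyapunov function is known when $\Phi_e$ is the two-norm of these flows. Convergence was open for the one-norm, and for the averaged form of the saturating model that Tero et al.\ proposed for the Tokyo rail experiment.

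We show that neither dynamics converges in general. For every $p$-norm with $1\le p<\infty$ and $p \ne 2$, and for the saturating model with any exponent $\gamma>1$ and a suitable inflow, every $C^1$ vector field on a ball occurs inside the dynamics on some graph, up to an arbitrarily small error and a rescaling of time. In particular, there are stable periodic orbits and chaotic invariant sets. Unit lengths, uniform reactivities, and equal demands between all pairs of food sources suffice. In contrast, the two-norm dynamics converges on every instance and for all reactivities.
\end{abstract}

\section{Introduction}

The slime mold \emph{Physarum polycephalum} connects its food sources by a network of tubes. With two food sources in a maze, it finds a shortest path~\cite{NYT}. With food at the positions of the cities around Tokyo, it builds a network comparable to the rail system of that region~\cite{Tokyo}. The model for the first experiment~\cite{TKN} is well understood. It converges to a shortest path~\cite{BMV}, its variants solve linear programs~\cite{SV,BBKKM}, and this remains true when each edge reacts at its own constant speed~\cite{KKM,FKKM}. We ask whether this convergence extends to the second experiment.

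Let $G=(N,E)$ be a connected undirected graph. An edge $e$ has a length $c_e>0$, a reactivity $d_e>0$, and a capacity $x_e(t)>0$. A \emph{commodity} $k$ is a pair of distinct nodes with a weight $\pi_k>0$. Let $q^k(x)$ be the electrical flow of value one between these nodes for the resistances $c_e/x_e$, and let $Q_e = (q^k_e)_k$. The \emph{multi-commodity Physarum dynamics} is
\begin{equation}\label{dyn}
\dot x_e = d_e\,\bigl(\Phi(Q_e) - x_e\bigr).
\end{equation}
We consider two choices of $\Phi$:
\begin{align}
\Phi(Q_e) &= \Bigl(\sum\nolimits_k \pi_k |q^k_e|^p\Bigr)^{1/p} && \text{($p$-norm dynamics, $1 \le p<\infty$),}\label{pnorm}\\
\Phi(Q_e) &= \sum\nolimits_k \pi_k f\bigl(I_0|q^k_e|\bigr),\quad f(q) = \frac{q^\gamma}{1+q^\gamma} && \text{(saturating dynamics, $\gamma>1$).}\label{sat}
\end{align}
The \emph{inflow} $I_0>0$ is part of the instance. We call an instance \emph{plain} if all lengths and reactivities are one and the commodities are all pairs from a set of food sources, with equal weights that sum to one. With these commodities, \eqref{sat} is the model of Tero et al.~\cite{Tokyo}, averaged over their random choice of source and sink, and the one-norm dynamics is the same model with a linear response.

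Bonifaci et al.\ studied the cases $p=1$ and $p=2$. They left the first case open and proved the following for the second.

\begin{theorem}[\cite{Multi}]\label{known}
Along the two-norm dynamics, the sum of the cost $c^Tx$ and the dissipated energy does not increase. If there are finitely many fixed points and this sum takes distinct values on them, then $x(t)$ converges to its minimizer.
\end{theorem}

One would like to know which objective takes the place of this sum in the other models. Our main result shows that, in general, there is none, because these models can do essentially anything that a differential equation can do. By an \emph{attractor} we mean a non-empty compact invariant set that is asymptotically stable.

\begin{theorem}\label{main}
Fix either the $p$-norm dynamics with $1\le p<\infty$ and $p\neq2$, or the saturating dynamics with $\gamma>1$. Let $F$ be a $C^1$ vector field on $\R^n$, let $U \subset \R^n$ be an open ball, and let $\delta>0$. Then there are a plain instance (with a suitable inflow in the saturating case), a vector field $F'$ on $U$, a constant $\tau>0$, and a bi-Lipschitz embedding $\iota: U \to \R^E_{>0}$ such that
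\begin{enumerate}
\item the supremum norm and the Lipschitz constant of $F'-F$ on $U$ are less than $\delta$,
\item if $y(t)\in U$ solves $\dot y = \tau F'(y)$, then $\iota(y(t))$ solves~\eqref{dyn}, and
\item $\iota$ maps every attractor of $F'$ to an attractor of~\eqref{dyn}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For each dynamics in Theorem~\ref{main} the following hold.
\begin{enumerate}
\item Some plain instance has an asymptotically stable, non-constant periodic orbit. Hence $x(t)$ fails to converge for an open set of initial points, and no function decreases strictly along all non-constant solutions. The failure to converge persists under small changes of the lengths, weights and reactivities.
\item Some plain instance has a compact invariant set of positive topological entropy.
\end{enumerate}
\end{corollary}

For $p=2$, a Lyapunov function of the kind used by Facca, Karrenbauer, Kolev and Mehlhorn~\cite{FKKM} removes the assumption on the fixed points from Theorem~\ref{known}. A \emph{routing} $Z$ consists of a flow of value one for each commodity. Its cost is $\cost(Z) = \sum_e c_e \Phi(Z_e)$.

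\begin{theorem}\label{two}
For every instance, all reactivities, and every $x(0)>0$, the two-norm dynamics converges to a point $x^*$ with $x^*_e = \Phi(Z^*_e)$ for some routing $Z^*$ of minimum cost.
\end{theorem}

Thus, among the exponents $1\le p<\infty$, the $p$-norm dynamics converges on all instances if and only if $p=2$.

The reason is geometric. Think of the potentials of a node, one per commodity, as its position in the space $\ell_p$. Edges pull on their endpoints like springs, and an edge grows when its endpoints are more than $c_e$ apart. Suppose that two edges leave a node in directions $w_1$ and $w_2$. A stronger second edge moves the node along $w_2$. This shortens the first edge at the rate $\ip{J(w_1)}{w_2}$, where $J$ is the gradient of the norm. For $p=2$ these rates form a positive semidefinite matrix. For $p=1$, $w_1=(2,1)$ and $w_2=(-1,2)$, we get $\ip{J(w_1)}{w_2}=1$ and $\ip{J(w_2)}{w_1}=-1$, as for predator and prey. We show that for $p \ne 2$ the rates are flexible enough to program any vector field.

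The rest of the paper is organized as follows. Section~\ref{sec:bio} gives the background. Sections~\ref{sec:exist} and~\ref{sec:lyap} prove existence of a solution and Theorem~\ref{two}. Section~\ref{sec:slow} reduces arbitrary vector fields to a simple family of quadratic ones. Sections~\ref{sec:sat} and~\ref{sec:norm} build these from graphs. Section~\ref{sec:together} proves Theorem~\ref{main} and Corollary~\ref{cor}, and Section~\ref{sec:limits} discusses what remains open.

\section{Biological Background and Related Work}\label{sec:bio}

Tero, Kobayashi and Nakagaki~\cite{TKN} describe the mold as a resistor network in which a tube thickens in response to its flow and otherwise decays. For many food sources, Tero et al.~\cite{Tokyo} draw a source and a sink at random in each time step, send the current $I_0$ between them, and move each capacity towards $f$ of the current on its edge. Averaging over the pair gives~\eqref{sat}. Our results concern this differential equation and not the random process. One-norm aggregation appears in~\cite{WTTN,Multi}. Models driven by the mean square of the flows decrease an energy functional~\cite{HuCai,LFPB,Multi}.

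Non-uniform reactivities come from experiments with uneven lighting~\cite{Risk}. For one commodity, they were analyzed in~\cite{KKM} for the undirected dynamics and in~\cite{FKKM} for the directed dynamics $\dot x = D(q-x)$. The latter paper uses an entropy-like function whose terms are weighted by $1/d_e$, and we borrow this idea in Section~\ref{sec:lyap}.\footnote{We do not use the monotonicity statement of~\cite{FKKM}. Its proof needs $c^Tx\ge c^Tx^*$, which can fail for infeasible $x$. Indeed, for $\dot x = 1-x$, the function $2x-\ln x$ of that paper increases while $1/2<x<1$. Monotonicity is restored by replacing $2c$ with $c+s$, where $s$ is an optimal dual slack. The derivative is then $-\sum_i c_i(q_i-x_i)^2/x_i - s^Tx$.} Theorem~\ref{two} confirms, for linear responses, a conjecture of~\cite{Multi}.

Results saying that a class of equations contains arbitrary dynamics go back to Smale's work on competing species~\cite{Smale}. Realizing prescribed vector fields on invariant manifolds is a method of Pol\'a\v{c}ik~\cite{Pol} and Vakulenko~\cite{Vak}; see~\cite{KV,AFP} for Lotka--Volterra and replicator equations. The tools in Section~\ref{sec:slow} are also classical. They are slow manifolds~\cite{Fen,Carr} and the use of fast variables to lower the degree of a polynomial system~\cite{Wilhelm}. We prove the versions that we need, because the one-norm dynamics is only Lipschitz. The new part is the construction of the networks in Sections~\ref{sec:sat} to~\ref{sec:together}.

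\section{Existence of a Solution}\label{sec:exist}

\begin{lemma}\label{exist}
For every $x(0)>0$, the dynamics~\eqref{dyn} has a unique solution on $[0,\infty)$. It is positive and bounded.
\end{lemma}
\begin{proof}
The flows are smooth functions of $x>0$, and $\Phi$ is locally Lipschitz. Electrical flows are acyclic, so $|q^k_e|\le 1$ and $0\le \Phi(Q_e)\le \Phi(\one)$. Hence $x_e(0)\exp(-d_et) \le x_e(t) \le \max(x_e(0),\Phi(\one))$. On a bounded time interval the solution therefore stays in a compact subset of $\R^E_{>0}$.
\end{proof}

\section{The Lyapunov Function for the Two-Norm}\label{sec:lyap}

\begin{proof}[Proof of Theorem~\ref{two}]
Let $Z^*$ be any routing of minimum cost $\opt$. Put $x^*_e=\Phi(Z^*_e)$, $\Phi_e=\Phi(Q_e)$, and
\[ V(x) = \sum_e \frac{c_e}{d_e}\Bigl(x_e - x_e^* - x_e^*\ln \frac{x_e}{x_e^*}\Bigr) \ge 0, \]
where the logarithmic term is omitted if $x_e^*=0$. For each commodity, $Z^*-Q$ is a circulation and the numbers $c_eq^k_e/x_e$ are potential differences. Together with the Cauchy--Schwarz inequality, this gives
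\[ \sum_e \frac{c_e}{x_e}\,x_e^*\Phi_e \ge \sum_{k}\pi_k\sum_e \frac{c_e}{x_e}\, Z^{*k}_e q_e^k = \sum_e \frac{c_e}{x_e}\,\Phi_e^2 . \]
Since $c^Tx^*=\opt$, we obtain
\[ \dot V = \sum_e c_e\Bigl(1-\frac{x_e^*}{x_e}\Bigr)(\Phi_e-x_e) \le -\sum_e \frac{c_e}{x_e}(\Phi_e-x_e)^2 - \bigl(\cost(Q)-\opt\bigr) . \]
Both subtracted terms are non-negative. As $V\ge0$, both tend to zero along some sequence $t_j\to\infty$. Since $x$ and $Q$ are bounded, we may assume that $Q(t_j)$ converges. Its limit is a routing of minimum cost, and $\Phi_e(t_j)-x_e(t_j)\to0$. Now take this limit as $Z^*$ in the definition of $V$. Then $V(x(t_j))\to0$. By monotonicity, $V(x(t))\to 0$, and hence $x(t)\to x^*$.
\end{proof}

\section{Slow Manifolds}\label{sec:slow}

A \emph{field} is a locally Lipschitz vector field on an open convex domain. A \emph{window} is an open convex set whose closure is a compact subset of the domain. We write $\norm{X}_U$ for the supremum norm plus the Lipschitz constant of $X$ on $U$. For functions of the state, the symbols $O(\cdot)$ and $o(\cdot)$ refer to this norm on every fixed compact set, as $\epsilon \to 0$.

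A field $X$ \emph{contains} a field $Y$ if, for some $\tau>0$, a bi-Lipschitz embedding maps the solutions of $\tau Y$ to solutions of $X$ and the attractors of $Y$ to attractors of $X$. This relation is transitive.

A class $\cA$ of fields \emph{emulates} $Y$ if the following holds for every window $U$ of $Y$ and every $\delta>0$. There are $X\in\cA$, a window $U'$ of $X$, and $\delta'>0$ such that every field $X'$ on $U'$ with $\norm{X'-X}_{U'}<\delta'$ contains a field $Y'$ on $U$ with $\norm{Y'-Y}_U<\delta$. Two rules follow directly from the definition.
\begin{enumerate}
\item[(R1)] If $\cA$ emulates all members of a class that emulates $Y$, then $\cA$ emulates $Y$.
\item[(R2)] The fields emulated by $\cA$ are closed under positive multiples, affine changes of coordinates, and limits in the norms $\norm{\cdot}_U$.
\end{enumerate}

\begin{fact}[\cite{Wilson,TP}]\label{converse}
If $S$ is an attractor of a field $Y$, then there is a smooth function $L$ on a neighborhood of $S$ such that $L=0$ on $S$, and $L>0$ and $\ip{\nabla L}{Y}<0$ off $S$.
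\end{fact}

\begin{lemma}\label{lift}
Let $S$ be an attractor of $Y$. Consider a flow in variables $(y,w)$ that satisfies $|\dot y - Y(y)|\le C|w|$ and $|w(t)|\le |w(0)|\exp(-at)$ near $S\times\{0\}$, where $a>0$. Then $S\times\{0\}$ is an attractor of this flow.
\end{lemma}
\begin{proof}
Restrict $L$ to a compact neighborhood of $S$. For small $\lambda>\lambda'>0$, we have $\dot L<0$ uniformly on $\{\lambda'\le L\le\lambda\}$ once $|w|$ is small enough. So if $|w(0)|$ is small, a solution starting in $\{L\le\lambda\}$ stays there. Since $w\to0$, it eventually stays in $\{L\le\lambda'\}$, for every $\lambda'>0$.
\end{proof}

A matrix is \emph{stable} if all its eigenvalues have negative real part.

\begin{lemma}[\textbf{Slow manifold}]\label{slow}
Let $\Omega\subseteq\R^n$ be open and convex, let $Y:\Omega\times\R^{n'}\to\R^n$ be $C^1$, and let $H$ be stable. Suppose that for small $\epsilon>0$ some $X_\epsilon\in\cA$ has the form
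\begin{equation}\label{form}
\dot y = \epsilon\,\bigl(Y(y,\zeta)+o(1)\bigr),\qquad \dot\zeta = H\zeta+o(1)
\end{equation}
in smooth coordinates. The coordinates may depend on $\epsilon$, and must cover any given compact subset of $\Omega\times\R^{n'}$ when $\epsilon$ is small. Then $\cA$ emulates $Y(\cdot,0)$.
\end{lemma}
\begin{proof}
After a linear change of $\zeta$, we have $\ip{H\zeta}{\zeta}\le-2a|\zeta|^2$ with $a>0$. Given a window $U$, let $C=\overline U\times\{|\zeta|\le1\}$ and $\ell=\norm{Y}_C+1$, and let $0<\rho\le\min(1,a/2)$. Fix $\epsilon\le a/(2\ell)$ such that both error terms in~\eqref{form} have norm less than $\rho$ on $C$. Let $U'$ be a window of $X_\epsilon$ that contains all points with coordinates in $C$. Every $X'$ close enough to $X_\epsilon$ on $U'$ reads
\[ \dot y=\epsilon \tilde Y(y,\zeta),\qquad \dot\zeta=H\zeta+R(y,\zeta),\qquad \norm{\tilde Y-Y}_C\le\rho,\quad \norm{R}_C\le\rho . \]
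Extend $\tilde Y$ and $R$ to the whole space by composing them with the nearest-point projection onto $C$. This preserves their bounds and Lipschitz constants.

Let $h:\R^n\to\R^{n'}$ have supremum norm and Lipschitz constant at most one. Let $y(t)$ solve $\dot y=\epsilon\tilde Y(y,h(y))$ with $y(0)=y_0$, and put
\[ (Th)(y_0)=\int_{-\infty}^0 \exp(-Ht)\,R\bigl(y(t),h(y(t))\bigr)\,dt . \]
Then $|Th|\le\rho/(2a)$. For a second pair $(\bar h,\bar y_0)$, Gronwall's lemma gives
\[ 2|y(t)-\bar y(t)|+\norm{h-\bar h}_\infty\le \exp(a|t|)\,\bigl(2|y_0-\bar y_0|+\norm{h-\bar h}_\infty\bigr), \]
and hence
\[ |(Th)(y_0)-(T\bar h)(\bar y_0)|\le\frac{\rho}{a}\bigl(2|y_0-\bar y_0|+\norm{h-\bar h}_\infty\bigr). \]
So $T$ is a contraction of this set of maps. Its fixed point $h$ has supremum norm at most $\rho/(2a)$ and Lipschitz constant at most $2\rho/a$. By variation of constants, the graph of $h$ is invariant. The motion on it is $\dot y=\epsilon Y'(y)$ with $Y'(y)=\tilde Y(y,h(y))$. Since $Y$ is $C^1$, the norm $\norm{Y'-Y(\cdot,0)}_U$ is as small as we like if $\rho$ is small.

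Finally, let $w=\zeta-h(y)$. Compare a solution at time $t$ with the solution on the graph that has the same value $y(t)$. This shows that the upper right derivative of $|w|$ is at most $(-2a+\rho+\epsilon\ell)|w|\le-a|w|$. Also $|\dot y-\epsilon Y'(y)|\le\epsilon\ell|w|$. By Lemma~\ref{lift}, the map $y\mapsto(y,h(y))$ sends attractors in $U$ to attractors. Their images lie in the interior of $C$, where the extended system equals $X'$.
\end{proof}

A \emph{Riccati field} on $\R^n$ is a field of the form
\begin{equation}\label{riccati}
\dot z_i=\vartheta_i+\sum_j M_{ij}z_j+\kappa_i z_i^2 .
\end{equation}

\begin{lemma}\label{universal}
Suppose that for each $n$ there is a $\kappa\ne0$ such that $\cA$ emulates~\eqref{riccati} with $\kappa_1=\dots=\kappa_n=\kappa$ for all $\vartheta$ and $M$. Then $\cA$ emulates every $C^1$ field on $\R^n$, for every $n$.
\end{lemma}
\begin{proof}
Rescaling the coordinates gives all non-zero values of the $\kappa_i$, and limits give the value zero. So $\cA$ emulates all Riccati fields.

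A quadratic field can be written as $F(y)=\vartheta+My+\sum_i u_i\,\ell_i(y)^2$ with vectors $u_i$ and linear forms $\ell_i$. Consider the Riccati field
\[ \dot y=\epsilon\Bigl(\vartheta+My+\sum_i u_i\,\frac{z_i-\ell_i(y)}{\sqrt\epsilon}\Bigr),\qquad \dot z_i=\ell_i(y)-z_i+\sqrt\epsilon\,z_i^2 . \]
The substitution $z_i=\ell_i(y)+\sqrt\epsilon\,(\ell_i(y)^2+\zeta_i)$ gives $\dot y=\epsilon(F(y)+\sum_iu_i\zeta_i)$ and $\dot\zeta=-\zeta+O(\sqrt\epsilon)$. By Lemma~\ref{slow} and (R1), $\cA$ emulates $F$.

A polynomial field of degree $j\ge3$ can be written as $\hat F(y,y\otimes y)$ with $\hat F$ of degree at most $j-1$. The field $\dot y=\epsilon\hat F(y,z)$, $\dot z=y\otimes y-z$ has degree at most $j-1$, and Lemma~\ref{slow} applies to it with $\zeta=z-y\otimes y$. By induction, $\cA$ emulates all polynomial fields. These are $C^1$-dense on compact sets, so (R2) finishes the proof.
\end{proof}

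From now on, all reactivities are one. We use the conductances $g_e=x_e/c_e$ as coordinates, so that
\begin{equation}\label{cond}
\dot g_e=\Phi(Q_e(g))/c_e-g_e ,
\end{equation}
and $Q_e(g)$ does not depend on the lengths. An instance is \emph{single-sink} if its commodities lead from distinct sources to one common node $o$. Let $\cS$ be the class of the fields~\eqref{cond} of all single-sink instances, with arbitrary lengths, weights and inflow. The next two sections show that $\cS$ satisfies the hypothesis of Lemma~\ref{universal}.

\section{The Saturating Dynamics}\label{sec:sat}

When the inflow is large, an edge that carries a fixed share of every commodity is saturated and acts as a fixed resistor. We add thin edges, called \emph{chords}, to a network of such resistors. Each chord operates near the point where its response is proportional to its flow, and this makes it slow.

Put $\Psi(W)=\sum_k\pi_kf(|W^k|)$, so that $\Phi(Q_e)=\Psi(I_0Q_e)$. For $t>0$, $\Psi(tW)$ is a smooth function of $t$ and the numbers $|W^k|^\gamma$. Hence it is $C^1$ in $(t,W)$, and so are all its $t$-derivatives. For $W\ne0$ define $\mathcal E(W)$ and $\kappa(W)$ by
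\[ \Psi((1+s)W)/\Psi(W)=1+\mathcal E(W)\,s+\kappa(W)\,s^2+O(s^3). \]
If $\mathcal E(W)=1$, then $\mathcal E(tW)$ has derivative $2\kappa(W)$ at $t=1$.

\begin{lemma}\label{satlemma}
For the saturating dynamics with $\gamma>1$, the class $\cS$ emulates every Riccati field with $\kappa_1=\dots=\kappa_n=(1-\gamma)/2$.
\end{lemma}
\begin{proof}
Let $M$ be the given matrix.

\textbf{The commodities.} We define weights $\pi_k$ and vectors $w_1,\dots,w_n$ with one coordinate per commodity. Entries that are not mentioned are zero. For each $i$, there is a commodity of weight one in which $w_i$ has the entry $q_*=(\gamma-1)^{1/\gamma}$. For each pair $i<j$, solve
\[ 2f'(1)\,b+f'(2)\,b'=-M_{ij},\qquad f'(2)\,b+2f'(1)\,b'=-M_{ji}. \]
This is possible because $0<f'(2)<\gamma/8$ and $2f'(1)=\gamma/2$. Add a commodity of weight $\eta|b|$ in which $(w_i,w_j)$ has the entries $(\sgn b,\,2)$, and one of weight $\eta|b'|$ with the entries $(2\sgn b',\,1)$. Here $\eta>0$ is small, and commodities of weight zero are omitted. Since $f'(0)=0$,
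\begin{equation}\label{pairing}
\ip{\nabla\Psi(w_i)}{w_j}=-\eta M_{ij}\qquad(i\ne j),
\end{equation}
and only the commodities of the pair $\{i,j\}$ contribute to this product. Finally, split every commodity into two of half the weight, with opposite entries. This preserves~\eqref{pairing} and gives each $w_i$ coordinate sum zero. Let $l$ be the number of commodities.

\textbf{The resistor network.} Commodity $k$ leads from a node $s_k$ to $o$, and $s_k$ is joined to $o$ by an edge of large conductance $\Gamma$. Let $h_0=\one/l$ and $h_i=h_0+rw_i$, where $r>0$ is so small that all $h_i$ are positive. For $0\le i\le n$, a node $a_i$ is joined to each $s_k$ by an edge of conductance $h_i^k$. Denote all these conductances by $\bar g_e$, and ground $o$.

Let $\bar\Delta_i\in\R^l$ list the potential differences between $a_i$ and $a_0$ under the unit flows of the commodities. Let $R_{ij}$ be the potential difference between $a_i$ and $a_0$ under a unit flow from $a_j$ to $a_0$. As $\Gamma\to\infty$, $\Gamma$ times the vector of potentials of $s_k$ tends to the $k$-th unit vector, and $\Gamma$ times that of $a_i$ tends to $h_i$. Hence $\Gamma\bar\Delta_i/r\to w_i$. Also $R_{ij}\to1$ for $i\ne j$, because the conductances at $a_0$ sum to one. For large $\Gamma$, every commodity has non-zero flow on every edge. For the edges $a_is_k$ this follows from $0<h_i^{k'}<1$ for all $k'$. For the edges $s_ko$ it holds because the graph without $o$ is connected, so that all its potentials are positive.

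For $\eta=0$ we would have $\mathcal E(tw_i)=\gamma/(1+(\gamma-1)t^\gamma)$, which has value $1$ and derivative $1-\gamma$ at $t=1$. By the implicit function theorem, for small $\eta$ and large $\Gamma$ there are numbers $t_i$ such that
\[ \bar g_i=t_i\Gamma/r\quad\text{and}\quad\omega_i=\bar g_i\bar\Delta_i\quad\text{satisfy}\quad\mathcal E(\omega_i)=1 . \]
If first $\Gamma\to\infty$ and then $\eta\to0$, we have $t_i\to1$ and, by~\eqref{pairing},
\begin{equation}\label{limits}
\kappa(\omega_i)\to\frac{1-\gamma}{2},\qquad \Psi(\omega_i)\to f(q_*),\qquad \frac{\ip{\nabla\Psi(\omega_i)}{\omega_j}}{\eta}\to-M_{ij}\quad(i\ne j).
\end{equation}

\textbf{The chords.} Fix $\eta$ and $\Gamma$. Let $I_0=1/\epsilon$, and add the chords $a_ia_0$ for $1\le i\le n$. Write the conductances of the old edges and of the chords as
\[ g_e=\bar g_e(1+\epsilon^2\zeta_e),\qquad g_i=\epsilon\bar g_i(1+\epsilon z_i). \]
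Call $z=0$, $\zeta=0$ the base point. Choose the length of each old edge so that $\dot g_e=0$ at the base point. The vector $Q_e$ differs from its base value by $O(\epsilon^2)$. Near a vector without zero coordinates, the function $Q\mapsto\Psi(Q/\epsilon)$ tends to $\sum_k\pi_k$ and has gradient $O(\epsilon^\gamma)$. So~\eqref{cond} gives $\dot\zeta_e=-\zeta_e+O(\epsilon^\gamma)$.

Let $\Delta_i$ be the vector of potential differences across chord $i$, and let $\omega_i^\epsilon$ be the base value of $\bar g_i\Delta_i$. It is smooth in $\epsilon$ and equals $\omega_i$ at $\epsilon=0$. Hence $\mathcal E(\omega_i^\epsilon)=1+\epsilon\alpha_i+o(\epsilon)$ for some constant $\alpha_i$. Differentiating Kirchhoff's equations gives $\partial\Delta_i/\partial g_j=-R_{ij}\bar\Delta_j$ at $\epsilon=0$. Therefore
\[ \bar g_i\Delta_i=\omega_i^\epsilon+\epsilon^2(\phi_i+o(1)),\qquad \phi_i=-\bar g_i\sum_jR_{ij}\,\omega_jz_j+(\text{terms linear in }\zeta). \]
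Given any $\theta\in\R^n$, choose the length $c_i$ of chord $i$ so that $\Psi(\omega_i^\epsilon)/c_i=\epsilon\bar g_i(1+\epsilon^2\theta_i)$. Then~\eqref{cond} becomes
\begin{align*}
\epsilon\dot z_i&=(1+\epsilon^2\theta_i)\,\frac{\Psi\bigl((1+\epsilon z_i)\,\bar g_i\Delta_i\bigr)}{\Psi(\omega_i^\epsilon)}-1-\epsilon z_i\\
&=\epsilon^2\Bigl(\theta_i+\alpha_iz_i+\kappa(\omega_i)z_i^2+\frac{\ip{\nabla\Psi(\omega_i)}{\phi_i}}{\Psi(\omega_i)}+o(1)\Bigr).
\end{align*}
By Lemma~\ref{slow}, $\cS$ emulates a Riccati field with arbitrary constant terms, quadratic coefficients $\kappa(\omega_i)$, and off-diagonal coefficients
\[ -\bar g_iR_{ij}\,\frac{\ip{\nabla\Psi(\omega_i)}{\omega_j}}{\Psi(\omega_i)}=:\Lambda M'_{ij},\qquad\text{where }\Lambda=\frac{\Gamma\eta}{rf(q_*)} . \]
Since $\kappa(\omega_i)\ne0$, translating $z_i$ gives the $i$-th diagonal coefficient any value we like. The constants that this creates are absorbed by $\theta$. Substituting $\Lambda z$ for $z$ and rescaling time removes the factor $\Lambda$. By~\eqref{limits}, $M'_{ij}\to M_{ij}$ and $\kappa(\omega_i)\to(1-\gamma)/2$, so (R2) completes the proof.
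\end{proof}

\section{The $p$-Norm Dynamics}\label{sec:norm}

Without saturation there are no fixed resistors, and the construction needs more care. In this section $1\le p<\infty$ and $p\ne2$, and $\norm{\cdot}$ is the unweighted $p$-norm. We put $\chi=1$ if $p=1$ and $\chi=0$ otherwise. For $a\neq0$ let $J(a)^k=\sgn(a^k)\,(|a^k|/\norm{a})^{p-1}$, with $J(a)^k=0$ if $a^k=0$. For a constant vector $a\ne0$ and a smooth function $\phi$ of the state,
\begin{equation}\label{expand}
\norm{a+\epsilon(\phi+o(1))}=\norm{a}+\epsilon\Bigl(\ip{J(a)}{\phi}+\chi\sum_{k:\,a^k=0}|\phi^k|+o(1)\Bigr).
\end{equation}
For $p>1$ this holds because the norm is $C^1$ near $a$. For $p=1$ it holds coordinate by coordinate, provided that each $\phi^k$ in the sum is identically zero or nowhere zero. This will be so in all our applications.

Let $\Omega=(1/2,2)^m$. Call an $m\times m$ matrix $B$ \emph{realizable} if there are vectors $w_1,\dots,w_m\in\R^l$ with coordinate sum zero, depending on a small parameter $\eta>0$, such that
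\begin{enumerate}
\item[(i)] $\norm{w_i}\to1$ and $\ip{J(w_i)}{w_j}\to B_{ij}$ as $\eta\to0$, and
\item[(ii)] if $p=1$, then no coordinate of any $w_i$, or of $\sum_jy_jw_j$ with $y\in\Omega$, is zero, and the linear function $\norm{\sum_jy_jw_j}$ on $\Omega$ tends to $\sum_jy_j$.
\end{enumerate}
The next lemma is the only place where we use $p\ne2$.

\begin{lemma}\label{gram}
For every $\Lambda>0$ and all sufficiently large $m$, every $m\times m$ matrix $B$ with $B_{ii}=1$ and $|B_{ij}|\le\Lambda/m$ for $i\ne j$ is realizable.
\end{lemma}
\begin{proof}
We may ignore the coordinate sums, since we can replace $w_i$ by $2^{-1/p}(w_i,-w_i)$ at the end.

\textbf{Case 1:} $1<p<2$. Let $s=1/(p-1)>1$. For an array $t=(t_{ij})_{i\ne j}$ in the cube $|t_{ij}|\le2\Lambda/m$, define $w_i\in\R^m$ by $w_i^j=\sgn(t_{ij})|t_{ij}|^s$ for $j\ne i$, and choose $w_i^i>0$ so that $\norm{w_i}=1$. Since $sp=s+1$, we have $w_i^i=1-O(m^{-s})$. Also $J(w_i)^j=t_{ij}$. Hence, for $i \ne j$,
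\[ B_{ij}(t):=\ip{J(w_i)}{w_j}=t_{ij}w_j^j+J(w_i)^iw_j^i+\sum_{k\ne i,j}t_{ik}w_j^k=t_{ij}+O(m^{-s}). \]
For large $m$ the error is at most $\Lambda/m$. Then the continuous map $t\mapsto(t_{ij}-B_{ij}(t)+B_{ij})_{i\ne j}$ sends the cube to itself. By Brouwer's theorem it has a fixed point, and this point realizes $B$ exactly.

\textbf{Case 2:} $p>2$. Apply Case~1 to $B^T$ and the conjugate exponent, whose gradient map we call $J'$. This gives unit vectors $w_i'$. The vectors $w_i=J'(w_i')$ have $p$-norm one and satisfy $J(w_i)=w_i'$. So $\ip{J(w_i)}{w_j}=\ip{J'(w'_j)}{w'_i}=B_{ij}$.

\textbf{Case 3:} $p=1$. Let $m>\Lambda$. The coordinates are the pairs $(j,\sigma)$ with $\sigma\in\{\pm1\}^m$ and $\sigma_j=1$. Put
\[ w_j^{(j,\sigma)}=\prod_{i\ne j}\frac{1+\sigma_iB_{ij}}{2},\qquad w_i^{(j,\sigma)}=\eta\,\sigma_i\quad(i\ne j). \]
For fixed $j$, the products form a positive probability distribution on $\sigma$, under which $\sigma_i$ has mean $B_{ij}$. This gives (i). For small $\eta$ all coordinates of $\sum_jy_jw_j$ are positive on $\Omega$, and (ii) follows.
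\end{proof}

\begin{lemma}\label{network}
Let $B$ be realizable, $\theta\in\R^m$ and $\mu\in\R^m_{>0}$. Then $\cS$ emulates the following field on $\Omega$:
\begin{equation}\label{lv}
\dot y_i=y_i\Bigl(\theta_i+\frac{\mu_i}{p}\,y_i^{-p}-\sum_j(B_{ij}+\chi)\,y_j\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Every node $v\ne o$ will be the source of a commodity. We describe its weight by the \emph{supply} $b_v=\pi_v^{1/p}$. Let the \emph{position} $P_v$ be the vector of potentials of $v$ when each source in turn sends its supply to $o$. Its coordinates are indexed by the sources, and $\ee_v$ is the unit vector of source $v$. Kirchhoff's equations and~\eqref{cond} read
\begin{equation}\label{springs}
P_o=0,\qquad \sum_{v'}g_{vv'}(P_v-P_{v'})=b_v\ee_v\quad (v\ne o),\qquad \frac{d}{dt}\ln g_{vv'}=\frac{\norm{P_v-P_{v'}}}{c_{vv'}}-1 .
\end{equation}

\textbf{The network.} Fix $\eta$ and the vectors $w_i\in\R^l$. Besides $o$, there are \emph{corners} $s_1,\dots,s_l$, \emph{anchors} $a_0,\dots,a_m$, a \emph{hub} $u$, and \emph{midpoints} $v_1,\dots,v_m$. We identify $\R^l$ with the span of the $\ee_{s_k}$. For small $r,\beta>0$ let $h_0=\one/l \in \R^l$ and, for $1 \le i \le m$,
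\[ h_i=h_0+rw_i,\qquad W_i=rw_i+\beta(\ee_{a_i}-\ee_{a_0}-\ee_u),\qquad c_i=\frac{\norm{W_i}}{1+\epsilon\theta_i}. \]
The table lists the edges, their lengths, and their conductances in terms of the coordinates $y$, $\xi$, $\sigma$ and $\zeta$. It also lists the supplies.
\[ \renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|l}
\text{edge}&\text{length}&\text{conductance}&\text{supply}\\ \hline
s_ko&1&\epsilon^{-6}\exp(\epsilon^2\zeta_k)&b_{s_k}=\epsilon^{-6}\\
a_is_k&\norm{h_i+\beta\ee_{a_i}-\ee_{s_k}}&\epsilon^{-3}h_i^k\exp(\epsilon^2\zeta_{ik})&b_{a_i}=\epsilon^{-3}\beta\\
ua_0&\beta&\exp(\epsilon\xi)&b_u=\beta\\
v_iu,\ v_ia_i&c_i/2\text{ each}&2\epsilon y_i\exp(\pm\sqrt\epsilon\,\sigma_i)&b_{v_i}=2\epsilon\norm{W_i}(\epsilon\mu_i)^{1/p}
\end{array} \]
The plus sign belongs to $v_iu$. Divide Kirchhoff's equations at the corners, anchors and midpoints by $\epsilon^{-6}$, $\epsilon^{-3}$ and $\epsilon$, respectively. The resulting linear system is smooth in the coordinates, $\sqrt\epsilon$ and $\epsilon^{1/p}$. At $\epsilon=0$ it is triangular with positive diagonal, in the order of the table. So the positions and their derivatives stay bounded on compact sets, and we can read off their expansions node by node.

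\textbf{Corners and anchors.} With $\psi_{ik}=\epsilon^2\zeta_{ik}$, we have
\[ P_{s_k}=\exp(-\epsilon^2\zeta_k)\,\ee_{s_k}+O(\epsilon^3),\qquad
P_{a_i}=\frac{\sum_kh_i^k\exp(\psi_{ik})P_{s_k}+\beta\ee_{a_i}}{\sum_kh_i^k\exp(\psi_{ik})}+O(\epsilon^3). \]
In particular, $P_{a_i}=h_i+\beta\ee_{a_i}+O(\epsilon^2)$. Apply~\eqref{expand}, with $\epsilon^2$ in place of $\epsilon$, to the edges in the first two rows of the table. In each case $\phi$ is supported on the non-zero coordinates of $a$. We get $\dot\zeta=H\zeta+o(1)$ for a block triangular matrix $H$. Its diagonal blocks are $-\Id$ for the corners and, for each anchor, the Jacobian $H_i$ of $(\ln\norm{P_{a_i}-\ee_{s_k}})_k$ with respect to $(\psi_{ik})_k$ at zero. Here the corners are held at $\ee_{s_k}$ and the $O(\epsilon^3)$ term is dropped.

The matrix $H_i$ is continuous in $(r,\beta)$. At $r=\beta=0$, differentiation gives
\[ H_i=-\frac{(1-1/l)^{p-1}+l^{1-p}}{l\,\norm{h_0-\ee_{s_1}}^p}\,\Bigl(\Id-\frac{\one\one^T}{l}\Bigr). \]
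So its off-diagonal entries are positive for all small $r$ and $\beta$. Adding a constant to all $\psi_{ik}$ changes only the coordinate $a_i$ of $P_{a_i}$. Hence the $k$-th row sum of $H_i$ is $-(\beta/c_{a_is_k})^p<0$. By Gershgorin's theorem, $H_i$ is stable, and therefore so is $H$.

\textbf{The hub.} Let $V_i=P_{a_i}-P_u$. The equation at $v_i$ gives
\begin{equation}\label{mid}
P_{v_i}-P_u=\lambda_iV_i+\nu_i\ee_{v_i},\qquad P_{a_i}-P_{v_i}=(1-\lambda_i)V_i-\nu_i\ee_{v_i},
\end{equation}
where
\[ \lambda_i=\frac{1-\tanh(\sqrt\epsilon\,\sigma_i)}{2},\qquad \nu_i=\frac{\norm{W_i}(\epsilon\mu_i)^{1/p}}{2y_i\cosh(\sqrt\epsilon\,\sigma_i)} . \]
The equation at $u$ first gives $V_i=W_i+O(\epsilon)$, and then
\[ P_u-P_{a_0}=\beta\ee_u+\epsilon(\phi+o(1)),\qquad V_i=W_i-\epsilon(\phi+o(1)),\qquad \phi=\sum_jy_jW_j-\beta\xi\,\ee_u . \]
Write $\phi=\hat\phi+\phi^u\ee_u$, where
\[ \hat\phi=\sum_jy_j\,(rw_j+\beta\ee_{a_j}-\beta\ee_{a_0}),\qquad \phi^u=-\beta\Bigl(\xi+\sum_jy_j\Bigr). \]
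If $p=1$, then by (ii) each coordinate of $\hat\phi$ is identically zero or nowhere zero on $\Omega$. So~\eqref{expand} applies to both expansions, and $\xi'=\phi^u+\chi\norm{\hat\phi}$ is linear in $(y,\xi)$. We use $\xi'$ as a coordinate in place of $\xi$. We obtain
\begin{equation}\label{hub}
\dot\xi=\xi'/\beta+o(1),\qquad \norm{V_i}=\norm{W_i}\,\bigl(1-\epsilon\ell_i+o(\epsilon)\bigr),
\end{equation}
where $\ell_i$ is the linear function of $(y,\xi')$ given by $\norm{W_i}\,\ell_i=\ip{J(W_i)}{\phi}-\chi\beta\sum_{j\ne i}y_j$.

\textbf{The midpoints.} The coordinate $v_i$ of $V_i$ is $o(\epsilon)$. Hence the first vector in~\eqref{mid} has $p$-th power norm $\lambda_i^p\norm{V_i}^p+\nu_i^p+o(\epsilon)$, and similarly for the second. Since $\lambda_i=1/2+o(1)$, their norms are $\lambda_iL_i+o(\epsilon)$ and $(1-\lambda_i)L_i+o(\epsilon)$, where $L_i=\norm{V_i}(1+\epsilon\mu_iy_i^{-p}/p)$. Take half the sum and half the difference of the last equation in~\eqref{springs} for the two edges at $v_i$. With~\eqref{hub}, this gives
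\[ \frac{\dot y_i}{y_i}=\frac{L_i}{c_i}-1+o(\epsilon)=\epsilon\Bigl(\theta_i+\frac{\mu_i}{p}\,y_i^{-p}-\ell_i+o(1)\Bigr),\qquad
\sqrt\epsilon\,\dot\sigma_i=(2\lambda_i-1)\frac{L_i}{c_i}+o(\epsilon). \]
So $\dot\sigma_i=-\sigma_i+o(1)$. Since $\dot y=O(\epsilon)$, we also have $\dot\xi'=-\beta\dot\xi+O(\epsilon)=-\xi'+o(1)$.

\textbf{The slow field.} The system now has the form~\eqref{form}, with fast variables $(\zeta,\sigma,\xi')$. By Lemma~\ref{slow}, $\cS$ emulates $\dot y_i=y_i(\theta_i+\mu_iy_i^{-p}/p-\ell_i(y,0))$. At $\xi'=0$ we have $\phi^u=-\chi\norm{\hat\phi}$, and $J(W_i)^u=-1$ if $p=1$. Therefore
\[ \norm{W_i}\,\ell_i(y,0)=\ip{J(W_i)}{\hat\phi}+\chi\norm{\hat\phi}-\chi\beta\sum_{j\ne i}y_j . \]
Let $\beta\to0$ with $r$ fixed, and then let $\eta\to0$. By (i) and (ii), the linear function $\ell_i(y,0)$ tends to $\sum_j(B_{ij}+\chi)y_j$. Now apply (R2).
\end{proof}

\begin{lemma}\label{normlemma}
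For the $p$-norm dynamics with $1\le p<\infty$ and $p\ne2$, the class $\cS$ satisfies the hypothesis of Lemma~\ref{universal}.
\end{lemma}
\begin{proof}
Given $n$, choose $K\ge3$ so large that Lemma~\ref{gram} holds for $m=3nK$ and $\Lambda=5n$. Let $\Xi$ be an $m\times n$ matrix whose columns have disjoint supports and each consist of $K$ copies of $(2,-1,-1)/\sqrt{6K}$. Then $\Xi^T\Xi=\Id$ and $\Xi^T\one=0$. Given $\vartheta$ and $M$, define a matrix $B$ with unit diagonal and a vector $\mu$ by
\[ B+\operatorname{diag}(\mu)=2(\Id-\Xi\Xi^T)-\epsilon\,\Xi M\Xi^T . \]
The off-diagonal entries of $B$ are at most $4n/m+O(\epsilon)$ in absolute value, so $B$ is realizable for small $\epsilon$. Moreover, $\mu_i=\mu_i^0+O(\epsilon)$ with $\mu^0_i=1-2(\Xi\Xi^T)_{ii}\in[1/2,1]$. Choose $\theta$ so that the brackets in~\eqref{lv} form the vector $\epsilon^2\Xi\vartheta$ at $y=\one$.

Substitute $y=\one+\epsilon\Xi z+\epsilon^2\zeta$ with $\Xi^T\zeta=0$. Taylor expansion of~\eqref{lv} gives
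\[ \dot y=\epsilon^2\Bigl(\Xi(\vartheta+Mz)+\varphi(z)-(2\,\Id+\chi\one\one^T)\zeta+O(\epsilon)\Bigr),\qquad \varphi_i(z)=\frac{p+1}{2}\,\mu_i^0\,(\Xi z)_i^2 . \]
Multiplying by $\Xi^T$, we get
\[ \dot z_j=\epsilon\bigl(\vartheta_j+(Mz)_j+\kappa z_j^2+O(\epsilon)\bigr),\qquad \kappa=\frac{p+1}{2}\sum_i\mu_i^0\,\Xi_{ij}^3 . \]
The number $\kappa$ does not depend on $j$, $\vartheta$ or $M$. It is positive, because each triple contributes at least $(8\cdot\frac12-2)(6K)^{-3/2}$ to the sum. Projecting onto the kernel of $\Xi^T$, we get $\dot\zeta=H\zeta+\hat\varphi(z)+O(\epsilon)$. Here $\hat\varphi$ is quadratic, and $H=-(2\,\Id+\chi\one\one^T)$ preserves this kernel and is negative definite. In the coordinates $z$ and $\zeta+H^{-1}\hat\varphi(z)$, the system has the form~\eqref{form}. The claim follows from Lemmas~\ref{slow} and~\ref{network} and (R1).
\end{proof}

\section{Putting it Together}\label{sec:together}

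\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{universal}, \ref{satlemma} and~\ref{normlemma}, $\cS$ emulates $F$. So there are a single-sink instance and a window $U'$ such that every field close to~\eqref{cond} on $U'$ contains a field $F'$ with $\norm{F'-F}_U<\delta$. It remains to make the instance plain.

The field~\eqref{cond} changes little in $\norm{\cdot}_{U'}$ if we perturb the lengths and weights slightly and add commodities of small weight between pairs of sources. For $p=1$ and for the saturating dynamics, this holds because $\Phi$ is linear in the weights. For $p>1$, note that the flow between two sources is the difference of their flows to $o$. So the new $\Phi$ is a norm of the old vector $Q_e$. It is $C^1$-close to the old norm on the unit sphere, and by homogeneity it is close in Lipschitz norm on bounded sets.

We may therefore assume that the lengths are rational, that each source $v$ has weight $n_v/n'$ with positive integers $n_v$ and $n'$, and that each pair of sources $v,v'$ is a commodity of weight $n_vn_{v'}/(n'n_o)$, where $n_o$ is a large integer. Electrical flows do not change when all conductances are multiplied by the same factor. Hence multiplying all lengths, or all weights, by a common factor only rescales the state. So we may make the lengths integers and normalize the weights as we like.

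Attach $n_v$ leaves to each source $v$, and $n_o$ leaves to $o$, by edges of length one. Take the leaves as food sources, with equal weights on all pairs. Two leaves of the same node induce no flow on the old edges. The other pairs induce exactly the commodities above, with proportional weights. Finally, replace each old edge $e$ by a path of $c_e$ edges of length one. The instance is now plain.

The flows on an edge to a leaf are constant. The capacity of such an edge therefore has a positive equilibrium value, and it does not affect any other edge. The edges of a path all carry the same flows. Let $w$ list the deviations of the leaf edges from equilibrium and the differences between the capacities along each path. Then $\dot w=-w$, and on the subspace $w=0$ we have the previous dynamics. By Lemma~\ref{lift}, the plain instance contains the previous one, and hence it contains $F'$.
\end{proof}

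\begin{proof}[Proof of Corollary~\ref{cor}]
For the first part, let $F$ be the planar field given in polar coordinates by $\dot\rho=\rho(1-\rho^2)$ and $\dot\alpha=1$. Let $U$ be the ball of radius two and let $\delta$ be small. Then $F'$ points into the annulus $|\rho-1|\le1/10$. On this annulus $\dot\alpha>0$, and $d\rho/d\alpha$ has slope at most $-1$ as a function of $\rho$. So the return map is a contraction, and $F'$ has an asymptotically stable periodic orbit. Theorem~\ref{main} transfers it to~\eqref{dyn}.

Take the function $L$ of Fact~\ref{converse} for this orbit. A small sublevel set of $L$ is compact and contains no fixed point, and the field points strictly inward on its boundary. These properties survive small changes of the lengths, weights and reactivities. No solution that starts in this set can converge.

For the second part, let $F$ be a smooth field on $\R^3$ with a return map that has a Smale horseshoe, and let $U$ be a large ball. The covering relations that define the horseshoe persist under $C^0$-small perturbations of the return map, and they yield a compact invariant set that factors onto the shift on two symbols~\cite{ZG}. So for small $\delta$, the flow of $F'$ has a compact invariant set of positive entropy, and $\iota$ transfers it to~\eqref{dyn}.
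\end{proof}

\section{Limits of the Construction}\label{sec:limits}

Theorem~\ref{main} extends to the maximum norm if commodities may be arbitrary supply--demand vectors. Electrical flows are linear in the demands, and $\sum_k\pi_k|q_e^k|=\max_{\sigma}|\sum_k\sigma_k\pi_kq^k_e|$, where $\sigma$ ranges over all sign vectors. So every one-norm instance is also a maximum-norm instance of this more general kind.

Our graphs are large and in general not planar, and the embedded dynamics is slow. Convergence fails on an open set of initial points, which need not include the uniformly covered network. In the saturating case the inflow must be large. Our results therefore do not contradict the convergence seen in simulations. They show that a convergence proof must use special properties of the instance or of the initial point. We leave open whether planarity, or a small number of food sources, is such a property.

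{\footnotesize
\begin{thebibliography}{99}

\bibitem{AFP} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{COLT}, 2021.

\bibitem{BBKKM} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn. Two results on slime mold computations. \emph{Theoret. Comput. Sci.}, 773:79--106, 2019.

\bibitem{Multi} V.~Bonifaci, E.~Facca, F.~Folz, A.~Karrenbauer, P.~Kolev, K.~Mehlhorn, G.~Morigi, G.~Shahkarami, and Q.~Vermande. Physarum-inspired multi-commodity flow dynamics. \emph{Theoret. Comput. Sci.}, 2022. arXiv:2009.01498.

\bibitem{BMV} V.~Bonifaci, K.~Mehlhorn, and G.~Varma. Physarum can compute shortest paths. \emph{J. Theoret. Biol.}, 309:121--133, 2012.

\bibitem{Carr} J.~Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{FKKM} E.~Facca, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn. Convergence of the non-uniform directed Physarum model. \emph{Theoret. Comput. Sci.}, 2020. arXiv:1906.07781.

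\bibitem{Fen} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31:53--98, 1979.

\bibitem{HuCai} D.~Hu and D.~Cai. Adaptation and optimization of biological transport networks. \emph{Phys. Rev. Lett.}, 111:138701, 2013.

\bibitem{KKM} A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn. Convergence of the non-uniform Physarum dynamics. \emph{Theoret. Comput. Sci.}, 2020. arXiv:1901.07231.

\bibitem{KV} V.~Kozlov and S.~Vakulenko. On chaos in Lotka--Volterra systems: an analytical approach. \emph{Nonlinearity}, 26, 2013.

\bibitem{LFPB} A.~Lonardi, E.~Facca, M.~Putti, and C.~De~Bacco. Designing optimal networks for multicommodity transport problem. \emph{Phys. Rev. Research}, 3, 2021.

\bibitem{Risk} T.~Nakagaki, M.~Iima, T.~Ueda, Y.~Nishiura, T.~Saigusa, A.~Tero, R.~Kobayashi, and K.~Showalter. Minimum-risk path finding by an adaptive amoebal network. \emph{Phys. Rev. Lett.}, 99:068104, 2007.

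\bibitem{NYT} T.~Nakagaki, H.~Yamada, and \'A.~T\'oth. Maze-solving by an amoeboid organism. \emph{Nature}, 407:470, 2000.

\bibitem{Pol} P.~Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{J. Differential Equations}, 119, 1995.

\bibitem{Smale} S.~Smale. On the differential equations of species in competition. \emph{J. Math. Biol.}, 3:5--7, 1976.

\bibitem{SV} D.~Straszak and N.~K. Vishnoi. On a natural dynamics for linear programming. In \emph{ITCS}, 2016. arXiv:1511.07020.

\bibitem{TP} A.~R. Teel and L.~Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. \emph{ESAIM Control Optim. Calc. Var.}, 5:313--367, 2000.

\bibitem{TKN} A.~Tero, R.~Kobayashi, and T.~Nakagaki. A mathematical model for adaptive transport network in path finding by true slime mold. \emph{J. Theoret. Biol.}, 244:553--564, 2007.

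\bibitem{Tokyo} A.~Tero, S.~Takagi, T.~Saigusa, K.~Ito, D.~P. Bebber, M.~D. Fricker, K.~Yumiki, R.~Kobayashi, and T.~Nakagaki. Rules for biologically inspired adaptive network design. \emph{Science}, 327:439--442, 2010.

\bibitem{Vak} S.~A. Vakulenko. Dissipative systems generating any structurally stable chaos. \emph{Adv. Differential Equations}, 5, 2000.

\bibitem{WTTN} S.~Watanabe, A.~Tero, A.~Takamatsu, and T.~Nakagaki. Traffic optimization in railroad networks using an algorithm mimicking an amoeba-like organism, Physarum plasmodium. \emph{BioSystems}, 105, 2011.

\bibitem{Wilhelm} T.~Wilhelm. Chemical systems consisting only of elementary steps -- a paradigma for nonlinear behavior. \emph{J. Math. Chem.}, 27, 2000.

\bibitem{Wilson} F.~W. Wilson. Smoothing derivatives of functions and applications. \emph{Trans. Amer. Math. Soc.}, 139:413--428, 1969.

\bibitem{ZG} P.~Zgliczy\'nski and M.~Gidea. Covering relations for multidimensional dynamical systems. \emph{J. Differential Equations}, 202:32--58, 2004.

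\end{thebibliography}}

\end{document}
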